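# Flow Reversal from Forward Calls: Polynomial Search in the Noise Space of a Frozen Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen flow-matching policy can be improved by reinforcement learning (RL) over its input noise. This noise space is widely regarded as unstructured, so recent methods avoid searching it and instead run the velocity network backward from reference actions. We prove that it can be searched directly. If the demonstrations have radius $R$ and noise floor $\sigma$, then $O((R/\sigma)^6+\log(R/\varepsilon))$ black-box decoder calls find a noise that produces any prescribed action to accuracy $\varepsilon$. The count is independent of the dimension, the number of solver steps and the probability of the action. The bound that follows from earlier work is exponential in $(R/\sigma)^2$. For Euler samplers with no noise floor, behaviors of probability $p$ are reached at a cost polynomial in $\log(1/p)$. As a consequence, noise-space RL matches the sample efficiency of any action-space learner with polynomial overhead. The main ingredient is that the reversed flow is holomorphic and nonexpansive on a complex tube. Two lower bounds complete the picture: Gaussian latent policies can need exponentially many trust-region updates, and general ODE decoders can need exponentially many calls. Our algorithms require decoder outputs with polynomially many bits of precision.

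## 1 Introduction

Generalist robot policies often generate actions by flow matching. Once the solver is fixed, such a policy is a deterministic map $a=\pi_{\rm flow}(s,z)$ from a state and a Gaussian latent to an action chunk. Diffusion steering via RL (DSRL; Wagenmaker et al., 2025) improves the policy by learning which latent to supply. It needs only black-box access: the learner chooses $z$ and observes $a$.

This search often fails when the useful behavior is rare. Tang et al. (2026) and Qi et al. (2026) attribute the failure to a lack of structure in the noise space. Both respond with *flow reversal*, which integrates the velocity network backward from a reference action. AnchorQ (Qi et al., 2026) uses the resulting latents as anchors and refines them with Gaussian particles. Its analysis includes a lower bound for unrestricted search, but that bound concerns a bandit with unrelated arms and uses no property of flows.

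The underlying question is therefore open: *is the noise space of a flow policy hard to search, so that a learner must reverse the flow to find a rare behavior?* There are reasons to expect so. Sampling needs about $1/p$ draws to see a behavior of probability $p$. The decoder can have condition number $e^{\Omega(R^2/\sigma^2)}$, and the good latents can form an exponentially thin curved sheet.

We show that the answer is no. The decoder is badly behaved, but its inverse is analytic on a tube of polynomial width. A straight path of actions thus corresponds to a latent curve that can be extrapolated with exponentially small error, which suffices to stay on the thin sheet. We call the resulting method **AnchorTrack**.

**Contributions.**

- **A structure theorem for the noise space.** The reversed flow is holomorphic and nonexpansive on a dimension-free tube, for every bounded demonstration law with a noise floor and every number $K\ge2$ of Euler steps (Theorem 1).
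- **Flow reversal from forward calls.** Polynomially many calls reach any action (Theorem 2). A second result removes the noise floor (Theorem 3). Black-box noise-space RL can then match action-space RL and construct anchors at exponentially rare modes (Theorem 4).
- **Two exponential lower bounds.** Gaussian refinement is exponentially slow on a planar example (Theorem 5). For ODE decoders that need not come from flow matching, reversal is exponentially more powerful than forward calls (Theorem 6).

## 2 Related Work

**Steering and inversion of frozen policies.** Our access model is that of DSRL. Flow reversal steering, AnchorQ and FlowDAgger (Murray et al., 2026) evaluate the network at intermediate times, as does DDIM inversion (Song et al., 2021). The steering guarantees of Moitra et al. (2026) also use scores at all noise levels. We use only the final output.

**Regularity of flow maps.** The exact decoder is the transport map of Kim and Milman (2012). Mikulincer and Shenfeld (2023) proved that it is $\sigma e^{R^2/2\sigma^2}$-Lipschitz, that this is sharp, and that its inverse is $1/\sigma$-Lipschitz. Estimates of this kind let finite-difference gradient descent invert the decoder in $d\,e^{O(R^2/\sigma^2)}\log(R/\varepsilon)$ calls. We know of no earlier subexponential bound. In the same $(R,\sigma)$ model, Gatmiry et al. (2026) use polynomial approximation in *time* to sample with score access. We use analyticity of the inverse in *space*.

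**Numerical continuation.** Predictor–corrector tracking is classical (Allgower and Georg, 1990). Certified step counts, such as that of Beltrán and Leykin (2013), grow with the length of the path in the condition metric. Telen et al. (2020) choose steps from the distance to complex singularities. Our corrector is Newton's method with GMRES (Saad and Schultz, 1986), analyzed through products of singular values as in Moret (1997). What we add is that flow matching keeps singularities away from the path, so conditioning enters only through its logarithm.

## 3 AnchorTrack: Following Reversed Latents with Forward Calls

We describe the model, then the algorithm, and then its guarantees.

### 3.1 Frozen flow policies

Fix a state. A demonstrated action is $Y=X+\sigma W$. Here $X$ has an arbitrary unknown law $\mu$ on the ball $B(0,R)\subset\mathbb R^d$, and $W$ is an independent standard Gaussian. For another independent standard Gaussian $Z$, the flow-matching velocity (Lipman et al., 2023; Liu et al., 2023) is
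$$v(x,t)=\mathbb E[\,Y-Z\mid tY+(1-t)Z=x\,].$$
The decoder $T(z)=\pi_{\rm flow}(s,z)$ takes $K\ge2$ equal Euler steps from $z$ at $t=0$ to $t=1$. We write $K=\infty$ for the exact flow, under which $T(Z)$ has the law of $Y$.

A *call* returns $T(z)$ for a chosen $z$, with an arbitrary error of a stated size. The learner knows $d,R,\sigma,K$. Except in Theorem 3, we assume $0<\sigma\le\min\{1,R\}$ and put
$$\kappa:=R^2/\sigma^2 .$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms.

### 3.2 Prediction and correction

AnchorTrack moves the decoded action along a segment and computes an anchor $z_j$ at each of a sequence of equally spaced nodes. It predicts the next anchor by setting the $n$-th finite difference to zero:
$$\hat z_j=\sum_{i=1}^n(-1)^{i+1}\binom ni z_{j-i}.\tag{1}$$
It then corrects the prediction by Newton steps built from finite differences of $T$ (Lemma 3). As in AnchorQ's barycenter, the weights in (1) sum to one. They alternate in sign, however, and the order $n$ grows with $\kappa$.

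> **Algorithm 1: AnchorTrack**
>
> **Input:** decoder $T$, target $a$, initial latent $z_0$, order $n$, node count $N$.
>
> 1. **Set the path:** $a(s)=(1-s)T(z_0)+sa$, with spacing $h=2^{-n}/N$.
> 2. **Seed:** for $1\le j<n$, obtain $z_j$ by correcting $z_0$ toward $a(jh)$.
> 3. Until the node $s=1$ is solved:
>    - **Predict** the next anchor by (1) and **correct** it toward its node.
>    - **Coarsen:** if $h<1/N$ and $2n-1$ anchors are held, keep those of even index and double $h$.
> 4. **Polish** the last anchor by further corrections and return it.

### 3.3 The noise space can be searched efficiently

We state the results here and prove them in the appendices.

**Structure: the reversed flow is analytic.**

**Theorem 1.** There is $q\in[\sigma^2/34,\sigma]$, depending only on $\sigma$ and $K$, such that:

*a.* $T$ is a bijection of $\mathbb R^d$ and $|T(z)-qz|\le R$.

*b.* $qT^{-1}$ extends to a holomorphic 1-Lipschitz map on $\{a\in\mathbb C^d:|\operatorname{Im}a|<\sigma^2/(90R)\}$.

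*c.* At real points, its Jacobian $A$ satisfies $\det A\ge e^{-\kappa}$ and $\|I-A\|_*\le\kappa$.

Part *b* makes the prediction accurate. Part *c* makes the cost of correction independent of $d$.

**Search: every action is reachable in polynomially many calls.**

**Theorem 2.** For every $a\in\mathbb R^d$ and $\varepsilon\in(0,R]$, AnchorTrack deterministically finds $z$ with $|T(z)-a|\le\varepsilon$ using
$$O\big(\kappa^3+\log(R/\varepsilon)\big)$$
calls. Each call may have error $2^{-C\kappa}\varepsilon^2/R$, where $C$ is an absolute constant.

Proposition 1 extends the polynomial bound to a class of learned velocity fields.

When $\sigma=0$, the decoder is no longer onto: its outputs lie in the convex hull of the support of $\mu$. Every robustly interior point of that hull is still reachable.

**Theorem 3.** Let $\sigma=0$, $2\le K<\infty$, $R\ge1$ and $\varepsilon\in(0,1]$. Suppose that, for a known $p>0$,
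$$\mu\{x:v\cdot(x-a)\ge\varepsilon\}\ge p\quad\text{for every unit vector }v.\tag{2}$$
Then a randomized algorithm finds $z$ with $|T(z)-a|\le\varepsilon$. Its expected number of calls, and the bits of precision per call, are $\operatorname{poly}(d,K,R,1/\varepsilon,\log(1/p))$.

Condition (2) holds if $B(a,\varepsilon)$ lies in the convex hull of the modes of mass at least $p$. If that hull contains a ball of inverse-polynomial radius, moving a mode slightly toward this ball gives such a target. Every one of these modes can then be approached at polynomial cost.

**Sample efficiency: the noise interface costs no additional interaction.**

**Theorem 4.**

*a.* Suppose the model of Section 3.1 holds at each state of an MDP. Suppose also that the joint law of reward and next state is $L$-Lipschitz in the action, in total variation. Any $N$-step learner that chooses actions can be simulated, within total variation $\alpha$, by an $N$-step learner that chooses latents. The simulation uses $O(\kappa^3+\log(2+RLN/\alpha))$ calls per distinct state–action pair.

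*b.* Let $K=\infty$ and $|a|\le R$. Suppose $\mu$ has an atom $x_\star$ of mass $p$, and every other support point satisfies $|x-a|^2\ge|x_\star-a|^2+g$. Given only the reference $a$, $\operatorname{poly}(d,\kappa,\log(R/\varepsilon))$ calls of polynomial precision find $z$ with
$$|T(z)-x_\star|\le\varepsilon+2R\,e^{-g/2\sigma^2}/p .$$

In a one-decision problem where the executed action is observed, each call can itself be an episode. Part *a* then needs no offline access to the policy.

Part *b* turns a coarse reference into an anchor at the nearest behavior, even when $p=e^{-g/4\sigma^2}$. Qi et al. (2026, Theorem 1) show that $O(C\varepsilon^{-2}\log(C/\alpha))$ episodes suffice if one of $C$ anchors is near-optimal. For Lipschitz rewards and small $\sigma$, part *b* constructs such anchors whenever a near-optimal mode of this mass is nearest, with margin $g$, to some reference. Their lower bound remains valid. It measures the cost of unrelated rewards, which an action-space learner also pays.

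**Limits: Gaussian refinement and general decoders.**

**Theorem 5.** Let $d=2$, $R=1$, $K=\infty$, and let $\sigma$ be sufficiently small. There are $\mu$, a target $a^\star$ in its support, and an anchor $z_0$ with loss $|T(z_0)-a^\star|^2=1/64$ for which the following holds. Let $P_0,\dots,P_N$ be nondegenerate Gaussian latent policies such that:

- $P_0$ has mean $z_0$;
- every $P_j$ has expected loss at most $1/32$, and $P_N$ has expected loss at most $1/512$;
- consecutive policies have KL divergence at most $B$, in either direction.

Then $N\ge e^{\kappa/64}/(100\sqrt B)$.

This bound allows arbitrary covariances and full knowledge of $T$. From the same anchor, AnchorTrack succeeds in $O(\kappa^3)$ calls, and every latent it tries has loss below $1/32$.

**Theorem 6.** For each $K\ge2$ there is a family of ODE decoders in dimension $O(K^3)$, with velocities bounded by $K$ and $16K^2$-Lipschitz in space, with two properties.

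*a.* $K$ reverse Euler steps compute $T^{-1}(0)$ exactly.

*b.* Every randomized algorithm making at most $2^K-2$ exact calls fails to find $z$ with $|T(z)|\le1/8$, with probability at least $0.99$, on some member of the family.

## 4 Conclusion

The noise space of a flow-matching policy is thin and curved, but it is analytic in a quantitative sense. Gaussian search cannot always use this structure, whereas high-order extrapolation can. Up to polynomial factors, exact flow reversal therefore gives a learner nothing that forward calls do not.

**Future work.** These are complexity results, and we report no experiments. The precision in Theorem 2 exceeds what low-precision inference provides. We do not know whether polynomial search is possible from actions observed to inverse-polynomial accuracy, or from rewards alone.

## A Overview of Supplemental Theoretical Results

Write $S_\rho=\{u\in\mathbb C^d:|\operatorname{Im}u|<\rho\}$, which is convex. The upper bounds rest on one definition.

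**Definition 1.** A smooth bijection $\Phi$ of $\mathbb R^d$ is *$(\rho,\kappa)$-regular* if $G=\Phi^{-1}$ extends holomorphically to $S_\rho$ with $\|DG\|\le1$, and at real points $|\det DG|\ge e^{-\kappa}$ and $\|I-DG\|_*\le\kappa$.

Appendix B shows that rescaled flow decoders are regular, and Appendix C inverts any regular map. Appendix D removes the noise floor. Appendix E derives the RL consequences, and Appendix F proves the lower bounds.

## B Analytic Structure of the Reversed Flow

### B.1 Technical lemmas

For a nonzero finite measure $\nu$ on $B(0,R)$, define its *mean map*
$$m(\theta)=\frac{\int xe^{\theta\cdot x}\,d\nu}{\int e^{\theta\cdot x}\,d\nu}.$$
For real $\theta$, the matrix $H(\theta)=Dm(\theta)$ is the covariance of the tilted law. Hence $H\succeq0$ and $\operatorname{tr}H\le R^2$.

**Lemma 1 (Complex monotonicity).** The map $m$ is bounded and holomorphic on $S_{\pi/(8R)}$, and there $\operatorname{Re}(v^*Dm\,v)\ge0$ for all $v\in\mathbb C^d$. If $\theta$ is real and $w\in\mathbb C^d$ has $|w|\le1/(8R)$, then
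$$\operatorname{Re}\big(v^*Dm(\theta+w)v\big)\ge\tfrac12\,v^*H(\theta)v.$$

*Proof.* Let $X,X'$ be independent draws from the tilt by a real $\theta$, and let $R|\operatorname{Im}w|<\pi/8$. The argument of $e^{w\cdot X}$ lies in $(-\pi/8,\pi/8)$. So $M=\mathbb Ee^{w\cdot X}$ is nonzero with argument in the same interval, and $|m(\theta+w)|\le R/\cos(\pi/8)$. Differentiating and symmetrizing gives
$$v^*Dm(\theta+w)v=\tfrac12\,\mathbb E\Big[\,|v\cdot(X-X')|^2\;\frac{e^{w\cdot(X+X')}}{M^2}\Big].$$
The fraction has argument in $(-\pi/2,\pi/2)$, which proves the first claim. If $R|w|\le1/8$, its argument is at most $1/2$ in absolute value and its modulus is at least $e^{-1/2}$. Since $e^{-1/2}\cos(1/2)>1/2$, the second claim follows. ∎

The next proof carries Minty's (1962) resolvent argument into the tube.

**Lemma 2.** Each of the following maps is $(\pi/(8R\lambda),\kappa)$-regular.

*a.* A composition of steps $F_k(u)=u+c_km_k(\lambda_ku)$, where the $m_k$ are mean maps, $c_k\ge0$, $0\le\lambda_k\le\lambda$ and $R^2\sum_kc_k\lambda_k\le\kappa$.

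*b.* The flow of $du/d\tau=m_\tau(\tau u)$ over $[0,\lambda]$, where the mean maps $m_\tau$ vary continuously and $R^2\lambda^2/2\le\kappa$.

*Proof.* Put $\rho=\pi/(8R\lambda)$.

*Part a.* Integrating Lemma 1 along a segment shows that each step $F$ satisfies
$$|F(u)-F(u')|\ge|u-u'|\quad\text{on }S_\rho .$$
Since $F$ commutes with conjugation, the choice $u'=\bar u$ gives $|\operatorname{Im}F(u)|\ge|\operatorname{Im}u|$.

The set $F(S_\rho)\cap S_\rho$ is nonempty, and it is open because $DF$ is invertible. Suppose $F(u_i)\to w\in S_\rho$. The first inequality makes $(u_i)$ Cauchy, and the second puts its limit in $S_\rho$. So the set is also closed in $S_\rho$, and therefore equals $S_\rho$.

Thus $F^{-1}:S_\rho\to S_\rho$ is holomorphic, 1-Lipschitz and real on real points. The same holds for the composition $G$ of these inverses.

At a real point, $DG=\prod_k(I+P_k)^{-1}$ with $P_k\succeq0$ and $\sum_k\operatorname{tr}P_k\le\kappa$. Hence $\det DG\ge e^{-\kappa}$. Each factor is a contraction, so telescoping gives
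$$\|I-DG\|_*\le\sum_k\|I-(I+P_k)^{-1}\|_*\le\kappa .$$

*Part b.* By Lemma 1, the distance between two solutions in $S_\rho$ does not increase as $\tau$ decreases. Comparing a solution with its conjugate shows that it stays in $S_\rho$. The field is bounded, so the backward flow exists on all of $[0,\lambda]$. It is holomorphic and 1-Lipschitz.

In reversed time, its real Jacobian solves $A'=-PA$ with $P\succeq0$ and $\int\operatorname{tr}P\le R^2\lambda^2/2$. Liouville's formula gives the determinant bound. The estimate $\|PA\|_*\le\operatorname{tr}P$ gives the nuclear norm bound. ∎

### B.2 Main result on the reversed flow

*Proof of Theorem 1.* Put $s_t^2=(1-t)^2+\sigma^2t^2$, and let $m_t$ be the mean map of $e^{-t^2|x|^2/2s_t^2}\mu(dx)$. The interpolant is $tX$ plus Gaussian noise of variance $s_t^2$. Gaussian conditioning gives
$$v(x,t)=\frac{\dot s_t}{s_t}\,x+\frac{1-t}{s_t^2}\,m_t\!\Big(\frac{tx}{s_t^2}\Big).\tag{3}$$

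**Exact flow.** Put $u=x/s_t$ and $\tau=t/s_t$. Since $\dot\tau=(1-t)/s_t^3$, the ODE becomes $du/d\tau=m_t(\tau u)$ on $[0,1/\sigma]$. By Lemma 2*b*, $T/\sigma$ is $(\pi\sigma/(8R),\kappa)$-regular. Also $|T(z)-\sigma z|\le R$, because $|m_t|\le R$ at real points. Take $q=\sigma$.

**Euler steps.** Let $t_k=k/K$ and write $(1-t_k,\sigma t_k)=s_k(\cos\varphi_k,\sin\varphi_k)$. The angles increase from $0$ to $\pi/2$. Their increments $\delta_k=\varphi_{k+1}-\varphi_k$ are below $\pi/2$ and satisfy $\sin\delta_k=\sigma/(Ks_ks_{k+1})$. By (3), the coefficient of $x_k$ in the $k$-th step is
$$\alpha_k=\frac{(1-t_k)(1-t_{k+1})+\sigma^2t_kt_{k+1}}{s_k^2}=\frac{s_{k+1}}{s_k}\cos\delta_k .$$
Put $q_k=\prod_{j<k}\alpha_j\le s_k$ and $u_k=x_k/q_k$. The steps then have the form in Lemma 2*a*, with
$$c_k=\frac{1-t_k}{Ks_k^2q_{k+1}},\qquad\lambda_k=\frac{t_kq_k}{s_k^2}\le\lambda:=\min\{1/\sigma,K\}.\tag{4}$$
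Moreover,
$$\sigma^2c_k\lambda_k=\sin\varphi_k\cos\varphi_k\tan\delta_k\le\sin^2\varphi_{k+1}-\sin^2\varphi_k,$$
because the difference of the two sides is $\frac12\tan\delta_k\sin2\varphi_{k+1}\ge0$. Summing gives $R^2\sum_kc_k\lambda_k\le\kappa$. So with $q=q_K$, the map $T/q$ is $(\pi/(8R\lambda),\kappa)$-regular.

We next bound $q$ from below. Repeated use of $\cos x\cos y\ge\cos(x+y)$ gives
$$q=\sigma\prod_k\cos\delta_k\ge\sigma\cos\varphi_j\sin\varphi_j\quad\text{for every }j.$$
Choose $j$ with $K-j=\max\{1,\lfloor K\sigma/2\rfloor\}$. Then $t_j\ge1/2$ and $\tan\varphi_j\in[\sigma\lambda/2,4]$, so $q\ge\sigma^2\lambda/34$. The tube in action coordinates has width $q\pi/(8R\lambda)\ge\sigma^2/(90R)$.

Finally, $T(z)-qz=q\sum_kc_km_k(\lambda_ku_k)$. For $\mu=\delta_x$ and $z=0$, the iterates are $t_kx$, which shows that $q\sum_kc_k=1$. Hence $|T(z)-qz|\le R$. ∎

### B.3 Learned velocity fields

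**Proposition 1.** Let $T$ be the time-one flow of a continuous field $V(x,t)$ that is real on $\mathbb R^d$ and holomorphic on $S_{\rho_0}$, with $\|DV\|\le B$ there and $B\ge1$. Suppose that at real points the symmetric part of $DV$ is at least $-\omega(t)I$, where $\omega\ge0$ and $\int_0^1\omega\le W$. Then $e^{W+1}T$ is $(\rho_0/(2B),\,d(B+W+1))$-regular.

*Proof.* Let $\rho=\rho_0/(2B)$. Cauchy's estimate gives $\|DV(u)-DV(\operatorname{Re}u)\|\le1$ on $S_\rho$. While backward solutions remain in $S_\rho$, their distances therefore grow by at most $e^{W+1}$. By comparison with conjugates, those starting in $S_{\rho e^{-W-1}}$ do remain there.

So $G(u)=T^{-1}(e^{-W-1}u)$ is holomorphic and 1-Lipschitz on $S_\rho$. Liouville's formula gives $\det DG\ge e^{-d(B+W+1)}$, and $\|I-DG\|_*\le2d$. ∎

For the exact field, (3) gives $e^W\le\sqrt2/\sigma$. An analytic network whose real Jacobian is uniformly within $O(1)$ of the exact one also has $e^W=O(1/\sigma)$. Theorem 7 below then inverts its flow with a number of calls polynomial in $d$, $B$, $1/\rho_0$, $1/\sigma$, the initial distance to the target and $\log(1/\varepsilon)$.

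## C Flow Reversal from Forward Calls

Replacing $\Phi(z)$ by $\Phi(\rho z)/\rho$, we may assume that $\Phi$ is $(1,\kappa)$-regular, with $\kappa\ge1$.

The singular values of $D\Phi$ are at least $1$ and have product at most $e^\kappa$. So $\Phi$ is $e^\kappa$-Lipschitz. By Cauchy's estimate, $DG$ is 1-Lipschitz on $\mathbb R^d$. It follows that $D\Phi=(DG\circ\Phi)^{-1}$ is $M$-Lipschitz with $M=e^{3\kappa}$. Write $\tilde\Phi$ for the values returned by calls.

### C.1 Technical lemma

**Lemma 3 (Dimension-free correction).** There is an absolute constant $C_0$ with the following property. Let $\log_2(1/r)\ge C_0\kappa$ and $\ell=\lceil\log_2(1/r)\rceil$. Given $z$ with $|\Phi(z)-u|\le r$, at most $\ell+1$ calls of error $r^2$ produce $z'$ with $|\Phi(z')-u|\le r^{3/2}$. All calls are made within distance $r$ of $z$.

*Proof.* Call $y_0=\tilde\Phi(z)$ and put $g=u-y_0$, so that $|g|\le2r$. If $g=0$, return $z$. Otherwise let $v_1=g/|g|$. For $j=1,\dots,\ell$, compute
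$$y_j=\big(\tilde\Phi(z+rv_j)-y_0\big)/r .$$
Write the component of $y_j$ orthogonal to $v_1,\dots,v_j$ as $\beta_jv_{j+1}$, with $|v_{j+1}|=1$ and $\beta_j\ge0$. Stop early if $\beta_j=0$. Choose coefficients $b_j$ minimizing $|g-\sum b_jy_j|$, and return $z'=z+x$ with $x=\sum b_jv_j$.

Let $J=D\Phi(z)$. Then $y_j=Jv_j+e_j$ with $|e_j|\le3Mr$. Put $E=\sum e_jv_j^\top$ and $\tilde J=J+E$, so that $y_j=\tilde Jv_j$. For large $C_0$,
$$\|E\|_*\le3\ell Mr\le1/\ell .$$
Hence every singular value of $\tilde J$ is at least $1-1/\ell$.

We claim that $|g-\tilde Jx|\le r|g|$. If the process stops early, the span of the $v_j$ is invariant under the invertible matrix $\tilde J$, and the residual is zero. Otherwise, computing the volume spanned by $v_1,y_1,\dots,y_\ell$ in two ways gives
$$\frac{|g-\tilde Jx|}{|g|}\,\operatorname{vol}(y_1,\dots,y_\ell)=\prod_{j=1}^\ell\beta_j .$$
The volume on the left is at least $(1-1/\ell)^\ell\ge1/4$.

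The matrix $[v_{i+1}^\top(\tilde J-I)v_j]_{i,j\le\ell}$ is triangular with diagonal entries $\beta_j$. So $\prod\beta_j$ is at most the product of the $\ell$ largest singular values of
$$\tilde J-I=J\,(I-J^{-1}+J^{-1}E).$$
Such products are submultiplicative, being operator norms of $\ell$-th exterior powers. The first factor contributes at most $e^\kappa$. The second has nuclear norm at most $\kappa+1$. By the AM–GM inequality,
$$\prod_j\beta_j\le e^\kappa\Big(\frac{\kappa+1}\ell\Big)^\ell\le r/4,$$
which proves the claim.

Since $\tilde Jx$ is an orthogonal projection of $g$, we have $|x|\le2|g|\le4r$. Therefore, for large $C_0$,
$$|\Phi(z+x)-u|\le r^2+|g-\tilde Jx|+\|E\||x|+\tfrac M2|x|^2\le23\,\ell Mr^2\le r^{3/2}.\qquad∎$$

### C.2 Main result on black-box reversal

**Theorem 7.** Let $\Phi$ be $(1,\kappa)$-regular with $\kappa\ge1$, and let $n=\lceil C_1\kappa\rceil$ for a large absolute constant $C_1$. Given $z_0$ and $u$, put $u_0=\tilde\Phi(z_0)$ and $L=|u-u_0|$. With $N=\lceil2nL\rceil+2n$, Algorithm 1 finds $z$ with $|\Phi(z)-u|\le\varepsilon$ using
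$$O\big(\kappa^3+\kappa^2L+\log(2+1/\varepsilon)\big)$$
calls of error $\min\{16^{-n},\varepsilon^2\}$. Every queried latent maps to within $2^{-\kappa}$ of the segment $[u_0,u]$.

*Proof.* Parametrize the segment by arc length, with unit direction $e$, and put $\gamma(s)=G(u_0+se)$. In this parameter, every spacing $h$ is at most $L/N\le1/(2n)$.

Call a node $s$ *solved* if we hold a latent with $|\Phi(z)-u_0-se|\le4^{-n}$. Since $G$ is 1-Lipschitz, that latent is within $4^{-n}$ of $\gamma(s)$. The node $0$ is solved by $z_0$.

**Step 1: prediction.** On the strip $|\operatorname{Im}s|<1$ we have $|\gamma'|\le1$. Cauchy's estimate gives $|\gamma^{(n)}|\le(n-1)!$ on the real line. The $n$-th difference of $\gamma$ is an integral of $\gamma^{(n)}$ over $[0,h]^n$, so its norm is at most $(nh)^n\le2^{-n}$.

If the previous $n$ nodes are solved, the prediction (1) thus has error at most
$$2^n4^{-n}+2^{-n}=2^{1-n}.$$
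The seed nodes lie within $2^{-n-1}$ of $0$, so $z_0$ predicts each of them to the same accuracy.

**Step 2: correction.** A prediction has residual at most $e^\kappa2^{1-n}\le2^{-n/2}$. Apply Lemma 3 four times, starting with $r=2^{-n/2}$. This costs $O(n)$ calls of error $16^{-n}$ and leaves residual at most $2^{-81n/32}\le4^{-n}$. By induction, every node is solved. Each query maps to within $(1+e^\kappa)2^{-n/2}\le2^{-\kappa}$ of its node.

**Step 3: counting.** There are $n$ doublings of the spacing, each requiring $O(n)$ nodes. At most $N$ further nodes are needed at the final spacing. This gives $O(n^3+n^2L)$ calls.

Polishing repeats Lemma 3 while $r>\varepsilon$. Its costs grow geometrically, so they sum to $O(\log(2+1/\varepsilon))$. ∎

*Proof of Theorem 2.* Let $w=\sigma^2/(90R)$. By Theorem 1, the map $z\mapsto T(wz/q)/w$ is $(1,\kappa)$-regular. The original latent $a/q$ decodes to within $R$ of $a$, so starting there gives $L\le R/w+1\le91\kappa$. Apply Theorem 7 with accuracy $\varepsilon/w$. In action units, the permitted error is
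$$\min\{16^{-n}w,\ \varepsilon^2/w\}\ge2^{-C\kappa}\varepsilon^2/R.\qquad∎$$

## D Removing the Noise Floor

Without a noise floor, the inverse decoder may have singularities exponentially close to real points. We show that a random path spends little of its length near them.

*Proof of Theorem 3.* **Step 1: the decoder.** For $\sigma=0$ and $k\le K-2$, formula (4) gives $\lambda_k=t_k/(1-t_k)$ and $c_k=\lambda_{k+1}-\lambda_k$. Put $\lambda=K-1$. By Lemma 2, the first $K-1$ steps form a $(\pi/(8R\lambda),R^2\lambda^2)$-regular map $\Psi$, and $|\Psi(0)|\le\lambda R$. The last step has $\alpha_{K-1}=0$, so
$$T(z)=m\big(\lambda\Psi(z)-\lambda\Psi(0)\big).$$
Here $m$ is the mean map of the probability measure $\nu\propto e^{\lambda\Psi(0)\cdot x-\lambda^2|x|^2/2}\mu$, and $\nu\ge e^{-3K^2R^2}\mu$.

Let $\Lambda(\theta)=\log\int e^{\theta\cdot x}d\nu$, with convex conjugate $\Lambda^*\ge0$. By (2), $\nu$ does not lie in a hyperplane. By standard exponential-family duality, $m=\nabla\Lambda$ is then a diffeomorphism onto the interior of the domain of $\Lambda^*$. Its inverse is $\nabla\Lambda^*$, and $\nabla^2\Lambda^*(m(\theta))=H(\theta)^{-1}$. The point $a_0=T(0)=m(0)$ has $\Lambda^*(a_0)=0$.

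Put $D=\log(1/p)+3K^2R^2$. Condition (2) gives $\Lambda(\theta)\ge\theta\cdot a+\varepsilon|\theta|-D$. Hence $\Lambda^*\le D$ on $B(a,\varepsilon)$.

**Step 2: a random path.** Put $\eta=\varepsilon/2$ and draw $U$ uniformly from $B(0,\eta)$. Define
$$a(s)=(1-s)a_0+s(a+U),\qquad\theta(s)=\nabla\Lambda^*(a(s)),\qquad\omega(s)=\lambda_{\min}\big(H(\theta(s))\big).$$
For $s\in(0,1]$, the point $a(s)$ is uniform on a ball of radius $s\eta$. By convexity, $0\le\Lambda^*\le sD$ on the concentric ball of radius $2s\eta$. Hence $|\nabla\Lambda^*|\le D/\eta$ on the smaller ball. The divergence theorem gives
$$\mathbb E\,\frac1{\omega(s)}\le\mathbb E\,\Delta\Lambda^*(a(s))\le\frac As,\qquad A:=\frac{dD}{\eta^2}.$$

In particular, some $\theta$ with $|\theta|\le D/\eta$ has $H(\theta)\succeq I/A$. Comparing tilted densities shows that
$$H(\theta')\succeq e^{-2R|\theta-\theta'|}H(\theta).\tag{5}$$
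So $\omega(s)\ge\omega_*:=e^{-4RD/\eta}/A$ for every $s$ and $U$. Consequently,
$$\mathbb E\int_0^1\frac{ds}{\omega(s)}\le\int_0^1\min\Big\{\frac1{\omega_*},\frac As\Big\}\,ds=A\Big(1+\frac{4RD}\eta\Big).\tag{6}$$

**Step 3: local analyticity.** By Lemma 1, $m$ expands distances by a factor of at least $\omega(s)/2$ on the complex ball of radius $1/(8R)$ about $\theta(s)$. The image of this ball is open, and the image of its boundary is at distance at least $\omega(s)/(16R)$ from $a(s)$. So $m^{-1}$ is holomorphic on the complex ball of radius $\omega(s)/(16R)$ about $a(s)$. It commutes with conjugation, so it agrees with the real inverse. On this ball,
$$T^{-1}=\Psi^{-1}\big(\Psi(0)+m^{-1}(\cdot)/\lambda\big)$$
is holomorphic, is $(2/\omega(s))$-Lipschitz, and stays within $1$ of its central value.

Since $|a'(s)|\le2R$, the curve $\gamma=T^{-1}\circ a$ is holomorphic on the disc about $s$ of radius
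$$\varrho(s)=\omega(s)/(32R^2).$$
By (5), $\varrho(s')\le e^{1/4}\varrho(s)$ for real $s'$ in this disc.

**Step 4: correction.** Choose $b$ such that $2^b$ bounds $d$, $32R^2/\omega_*$, and the Lipschitz constants of $T$ and $DT$. The estimates opening Appendix C apply to $\Psi$. Also $\|Dm\|\le R^2$ and $\|D^2m\|\le8R^3$ at real points. So $b$ can be taken to be a known polynomial. Let $n=\lceil C_2b\rceil$ for a large constant $C_2$, and use calls of error $16^{-n}$. The path $a(s)$ is known to the same error.

Suppose $|T(z)-a(s)|\le r$ with $2^{-27n/16}\le r\le2^{-n/2}$. By Step 3, $\|DT(z)^{-1}\|\le2^b$. Coordinate differences with step $r$ estimate $DT(z)$ to error $2^{O(b)}r$, using $d+1$ calls. The resulting Newton step has length $2^{O(b)}r$ and leaves residual $2^{O(b)}r^2\le r^{3/2}$.

At each node, take four such steps. *Accept* the node if its measured residual is at most $4^{-n}/2$. Any prediction with residual at most $2^{-n/2}$ is accepted. Conversely, $T$ is injective, so by Step 3 any accepted latent is within $2^b4^{-n}$ of $\gamma$.

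**Step 5: phases.** Begin at $s=0$ with $z=0$. A phase starts from an accepted node $s<1$. It seeds, predicts and coarsens as in Algorithm 1, using the spacings
$$h=\frac{(1-s)\,2^{-j}}{2n-2},\qquad j=n,\dots,0 .$$
It ends when it reaches $1$ or when a node is rejected. In the latter case, the next phase starts from the last accepted node. A phase uses $O(dn^2)$ calls.

The seeds have prediction error $2^{O(b)-n}$, so they are accepted. Now suppose $h\le\varrho(s)/(4n)$, which holds for the first spacing. All nodes of this spacing lie within $\varrho(s)/2$ of $s$. There, Cauchy's estimate gives $|\gamma^{(n)}|\le n!\,(2/\varrho(s))^n$, so the $n$-th difference is at most $2^{-n}$. The prediction again has error $2^{O(b)-n}$ and is accepted.

Every phase but the last therefore advances by at least $(2n-2)\varrho(s)/(8n)\ge\varrho(s)/8$. By Step 3, it contributes at least $e^{-1/4}/8>1/11$ to $\int_0^1ds/\varrho(s)$. By (6), the expected number of phases is polynomial. The final latent satisfies $|T(z)-a|\le\eta+4^{-n}\le\varepsilon$. ∎

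## E Consequences for Noise-Space RL

*Proof of Theorem 4.* *Part a.* When the action-space learner requests $a$ at state $s$, apply Theorem 2 with $\varepsilon=\min\{R,\alpha/(LN)\}$. Cache the latent and execute it. Given identical histories, the two outcomes can be coupled to agree except with probability $\alpha/N$. A union bound over the $N$ steps finishes the proof.

*Part b.* Put $\Phi=T/\sigma$ and
$$f(u)=\log\int e^{u\cdot x/\sigma-|x|^2/2\sigma^2}\,d\mu(x).$$
The law of $\Phi(Z)$ has density $e^f$ relative to the standard Gaussian. By change of variables,
$$f(u)=\tfrac12\big(|u|^2-|z|^2\big)-\log|\det D\Phi(z)|,\qquad z=\Phi^{-1}(u).$$
Theorem 2 finds $z$, and $d+1$ further calls estimate $D\Phi(z)$. Since $\|D\Phi^{-1}\|\le1$, an error $\delta\le1/2$ in this Jacobian changes the log-determinant by at most $2d\delta$. Also $|z|\le|u|+\sqrt\kappa$, and $D\Phi$ is $e^{O(\kappa)}$-Lipschitz. So for $|u|\le\sqrt\kappa+1$, we can evaluate $f$ to error $\xi$ with $\operatorname{poly}(d,\kappa,\log(1/\xi))$ calls and bits.

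We have $\|\nabla^2f\|\le\kappa$. Forward differences with step $\sqrt\xi$ thus give $\nabla f$ to error $(\kappa/2+2)\sqrt{d\xi}$. Choose $\xi$ so that this yields
$$\sigma\nabla f(a/\sigma)=\mathbb E[X\mid Y=a]$$
to error $\varepsilon/2$. The posterior probability of $X\ne x_\star$ is at most $e^{-g/2\sigma^2}/p$. The posterior mean is therefore within $2Re^{-g/2\sigma^2}/p$ of $x_\star$. Apply Theorem 2 to our estimate of it, with accuracy $\varepsilon/2$. ∎

## F Lower Bounds

### F.1 Gaussian latent policies

*Proof of Theorem 5.* Put $p=e^{-\kappa/32}=\mathbb P(\sigma|W|\ge1/4)$. Let $\mu$ place mass $(1-p)/2$ at the origin, mass $(1-p)/2$ uniformly on the unit circle, and mass $p$ uniformly on the circle of radius $1/2$. Choose $a^\star$ and $a_0$ on the latter circle at distance $1/8$, and set $z_0=T^{-1}(a_0)$. The angle between $a^\star$ and $a_0$ is $2\phi$, where $\sin\phi=1/8$.

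By symmetry, $T$ preserves each ray from the origin and acts by the same increasing function on every ray. So the preimage of $\{1/4\le|a|\le3/4\}$ is an annulus $\mathcal A=\{r_1\le|z|\le r_2\}$. Its inside and its outside each have Gaussian mass at least $(1-p)^2/2\ge1/2-p$. Since $\mathbb P(|Z|>r)=e^{-r^2/2}$, for small $\sigma$ we get
$$r_1\ge1,\qquad r_2^2-r_1^2\le2\log\frac{1+2p}{1-2p}\le9p .$$
Every line therefore meets $\mathcal A$ in a set of length at most $2\sqrt{r_2^2-r_1^2}\le6\sqrt p$.

Let $P_j=\mathcal N(b_j,\Sigma_j)$. By Markov's inequality, $|T(z)-a^\star|\le1/4$ with probability at least $1/2$, so $P_j(\mathcal A)\ge1/2$. Conditioning on the coordinate orthogonal to the top eigenvector of $\Sigma_j$ gives
$$\tfrac12\le\frac{6\sqrt p}{\sqrt{2\pi\|\Sigma_j\|}},\qquad\text{so}\qquad\|\Sigma_j\|\le25p .$$
The KL divergence between consecutive policies is then at least $|b_{j+1}-b_j|^2/(50p)$. Hence $|b_{j+1}-b_j|\le\sqrt{50Bp}$.

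Under $P_N$, with probability at least $1/2$ we have $|T(z)-a^\star|\le1/16$. On this event, $z$ lies in the sector of half-angle $\phi$ about $a^\star$. By Chebyshev's inequality, $b_N$ is within $11\sqrt p$ of this sector. The mean $b_0=z_0$ is at distance $|z_0|\sin\phi\ge1/8$ from it. Thus, for small $\sigma$,
$$N\ge\frac{1/8-11\sqrt p}{\sqrt{50Bp}}\ge\frac{e^{\kappa/64}}{100\sqrt B}.\qquad∎$$

**Remark 1 (Barycenters).** If two latents in $\mathcal A$ are more than $6\sqrt p$ apart, their midpoint has norm below $r_1$. Its loss then exceeds $1/16$. Averaging two good and exponentially close latents can therefore give a bad one.

### F.2 General ODE decoders

We hide a long path, as Hirsch et al. (1989) do, and fold it into $K$ layers with a binary counter. The use of random, nearly orthogonal directions follows lower bounds in optimization such as Woodworth and Srebro (2016).

*Proof of Theorem 6.* **Construction.** Let $N=2^K$, $\eta=1/(20K)$ and $d=\lceil CK^3\rceil$. Draw independent uniform unit vectors $w_1,\dots,w_{N-1}$.

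An index $j\ge1$ has *level* $k$ if its lowest nonzero binary digit is $2^{k-1}$. In that case put $j^-=j-2^{k-1}$. Define $p_0=0$ and $p_j=p_{j^-}+w_j$, and let $I_j$ be the segment $[p_{j^-},p_j]$. Put
$$\rho_k=\tfrac14-\tfrac k{8K},\qquad\rho_k'=\rho_k+\tfrac1{16K}.$$
The decoder runs, for $k=1,\dots,K$, the time-one flow of
$$V_k(x)=-\sum_{j\text{ of level }k}\chi_k\big(\operatorname{dist}(x,I_j)\big)\,w_j .$$
Here $\chi_k$ equals $1$ up to $\rho_k$ and decreases linearly to $0$ at $\rho_k'$. Call the set where the $j$-th term is nonzero *tube $j$*.

The family consists of the draws with $|w_i\cdot w_j|\le\eta$ for all $i\ne j$. For such a draw, tubes of equal level are disjoint. Indeed, if $j<j'$ have equal level, then $i=j'^-$ exceeds $j$. The function $x\cdot w_i$ is at least $0.95$ on $I_{j'}$ and at most $0.05$ on $I_j$. Hence $|V_k|\le1$ and $V_k$ is $16K$-Lipschitz. Compressing time to $[0,1]$ gives the stated bounds.

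Layer $k$ translates $B(p_j,\rho_k)$ onto $B(p_{j^-},\rho_k)$. By induction, for each multiple $i<N$ of $2^k$,
$$\text{layers }1,\dots,k\text{ translate }B(p_{i+2^k-1},\rho_k)\text{ onto }B(p_i,\rho_k).\tag{7}$$
So $|T(z)|\le1/8$ exactly when $z\in B(p_{N-1},1/8)$. Reverse Euler steps from $0$, one per layer, visit $p_{N/2},p_{3N/4},\dots,p_{N-1}$. This proves part *a*.

**A truncated run.** Fix the algorithm's randomness and count its output as a last query, so that there are at most $N-1$ queries. Let $T_t$ be the decoder that keeps only the terms $j\le t$. Answer the $t$-th query $z_t$ by $T_t(z_t)$.

In this run, $z_t$ depends only on $w_1,\dots,w_{t-1}$. The inputs $x$ to the $K$ layers of $T_t(z_t)$ depend only on $w_1,\dots,w_t$. For $y$ independent of $w_j$, we have $\mathbb P(|y\cdot w_j|>\eta|y|)\le2e^{-d\eta^2/2}$. Take a union bound over $O(KN^3)$ events. For large $C$, with probability at least $0.99$ the draw belongs to the family and, for all $t$ and all these inputs $x$,
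$$|z_t\cdot w_j|\le\eta|z_t|\quad(j\ge t),\qquad|(x-p_i)\cdot w_j|\le\eta|x-p_i|\quad(i\le t<j).\tag{8}$$

**The truncated run is the true run.** On this event, we show $T_t(z_t)=T(z_t)$ by induction over layers. Tubes of equal level are disjoint and invariant. So it suffices to show that the input $x$ to layer $k$ lies in no tube $j>t$ of level $k$. Suppose it does, and let $i=j^-$.

- If $i>t$, then $x\cdot w_i\ge0.7$ while $|x|\le K+1$. This contradicts (8), applied with $p_0=0$.
- If $i\le t$, then $x-p_i$ is within $\rho_k'$ of the line spanned by $w_j$. By (8), $|x-p_i|\le\rho_k'/\sqrt{1-\eta^2}\le\rho_{k-1}$. By (7) and the induction hypothesis, $z_t\in B(p_{j-1},\rho_{k-1})$. Then $z_t\cdot w_{j-1}\ge0.7$ and $|z_t|\le K+1$. Since $j-1\ge t$, this again contradicts (8).

The algorithm therefore makes the same queries against $T$. Finally, (8) with $j=N-1$ shows that none of them, including the output, lies in $B(p_{N-1},1/8)$. Averaging over the draws gives a member of the family on which the algorithm fails with probability at least $0.99$. ∎
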